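# Stable Randomized Algorithms for Exact Rank Reduction With Applications to Double-Sided QCQP

Claude

*Autonomous unpublished manuscript*

***Abstract*—A homogeneous quadratically constrained quadratic program (QCQP) with at most two real or three complex double-sided constraints can be solved by reducing the rank of an optimal solution of its semidefinite programming (SDP) relaxation. Deterministic and randomized reductions are both known, and both are exact. We show that they differ in how stable they can be. We study the reduction of a rank-$N$ solution under a norm constraint and $d$ orthonormalized traceless constraints. Every deterministic method that is continuous in the data returns rank at least $N-1$ on some instance. In contrast, for $d=1$ (real) or $d\le2$ (complex), moving a Gaussian sample to the nearest exact solution and normalizing gives a vector whose expected change is $O(N^{-1/2})$ times the change in the data. This order is optimal. In the same cases, $\Theta(N)$ possible outputs per instance are necessary and sufficient for continuity in distribution. For every fixed $d$, randomization reaches the Barvinok–Pataki rank with a Lipschitz constant, in expectation, independent of $N$.**

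***Index Terms*—Quadratically constrained quadratic program (QCQP), semidefinite programming (SDP) relaxation, rank reduction, Gaussian randomization, Lipschitz stability.**

## I. Introduction

Many design problems in signal processing are solved by an SDP relaxation followed by a postprocessing step that lowers the rank [2]. The classical exact procedures are deterministic: purification [3], [4] and rank-one decomposition [5], [6]. Huang and Palomar [1] gave randomized exact procedures for up to two real or three complex double-sided constraints, and observed that both kinds of method reach a global optimum. Is there anything that an exact randomized postprocessing can do and a deterministic one cannot?

In this paper, we show that it can be stable. When the data of a design change slightly, the design should change slightly too. We prove that every deterministic rank-one extraction from a solution of large rank jumps between nearly orthogonal vectors. We then give an exact randomized method whose sensitivity decreases with the rank, at the best possible rate. To our knowledge, these are the first such lower and upper bounds for exact rank reduction.

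The closest earlier work concerns the inverse numerical range. For a *fixed* pair of Hermitian forms, Corey *et al.* [7] studied how a vector attaining given values depends on those values. Lins and Parihar [8] constructed continuous deterministic selections away from finitely many boundary points. Our first result shows that such selections cease to exist when the forms vary, in every dimension above two. The stability theory of [9] concerns the local persistence of tightness, whereas our bounds hold uniformly over the data. Our notion of stability is that of Kumabe and Yoshida [10] for graph algorithms. Counting the outputs of a continuous rule follows Smale's topological complexity [11] and its probabilistic versions [12], [13].

Our main algorithm solves a nearest-point problem. The tractability of such problems is known [14], [15], and projection onto one quadric is a subroutine of [16]. The new part is the sensitivity bound, whose proof adapts Kane's use of random great circles [17] to random spheres.

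Section II formulates the problem, Section III states the results, and Section IV applies them to QCQP. Section V concludes, and the proofs are in the Appendix.

*Notation:* We put $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$. Hermitian means symmetric in the real case, and $A\bullet B=\operatorname{tr}(AB)$. The Euclidean and Frobenius norms are $\|\cdot\|$, also written $|\cdot|$ on $\mathbb R^d$. The spectral and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. The positive part of a Hermitian matrix $M$ is $M_+$, and $\mathsf E$ denotes expectation.

## II. Motivation and Problem Formulation

### A. The Rank Reduction Step

Consider the QCQP
$$
\underset{x}{\text{minimize}}\ \ x^HQ_0x\quad\text{subject to}\quad b_i\le x^HQ_ix\le c_i,\quad i=1,\dots,m,\tag{1}
$$
where the bounds may be infinite. Let $X^\star=TT^H\neq0$ be optimal for its SDP relaxation, where $T$ has $N$ independent columns, and put $\delta_i=Q_i\bullet X^\star$. Suppose that some real combination $P$ of $Q_1,\dots,Q_m$ is positive definite on $\operatorname{Range}(X^\star)$, as happens when there is a norm constraint. Scale it so that $P\bullet X^\star=1$.

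Following [1], form the traceless matrices $T^H(Q_i-\delta_iP)T$. They satisfy a nontrivial linear relation, so their span has an orthonormal basis $A_1,\dots,A_d$ with $d\le m-1$. The postprocessing problem is to find a low-rank $N\times N$ matrix $Y$ with
$$
Y\succeq0,\qquad \operatorname{tr}Y=1,\qquad A_i\bullet Y=0,\quad i=1,\dots,d.\tag{2}
$$
Indeed, $X=TYT^H/(P\bullet TYT^H)$ then satisfies $Q_i\bullet X=\delta_i$. It is optimal because $X^\star\pm t(X-X^\star)$ is feasible for small $t$.

Conversely, (2) is the optimal set of the relaxation of minimizing $x^Hx$ subject to $x^Hx\ge1$ and $x^HA_ix=0$. Lower bounds for (2) therefore apply to every method for (1).

### B. Stable Postprocessing

Let $N\ge2$, and let $d\ge1$ be at most the dimension of the space of traceless Hermitian matrices. An *instance* is an orthonormal tuple $\mathbf A=(A_1,\dots,A_d)$ in that space. We put $\|\mathbf A-\mathbf A'\|^2=\sum_i\|A_i-A_i'\|^2$.

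A *rule* maps an instance and a random seed to a matrix $Y(\mathbf A)$ that, for each instance, satisfies (2) almost surely. Its *outcomes* at $\mathbf A$ are the points in the support of the law of $Y(\mathbf A)$. Rank-one outcomes $vv^H$ are thus counted up to the phase of $v$.

A rule is *continuous* if its law depends weakly continuously on $\mathbf A$. It is *$L$-stable* if, when the same seed is used for both instances,
$$
\mathsf E\|Y(\mathbf A)-Y(\mathbf A')\|_1\le L\,\|\mathbf A-\mathbf A'\|\quad\text{for all }\mathbf A,\mathbf A'.
$$
Every stable rule is continuous.

Randomization alone does not ensure continuity. For $d=1$, Algorithm 2 of [1] returns $v=U\xi/\sqrt N$, where $U$ is an eigenbasis of $A_1$ and $\xi$ has random signs. Arbitrarily small perturbations of $\operatorname{diag}(1,1,-2)/\sqrt6$ make $U$ any rotation of the first two coordinates, so the law of $vv^H$ has no limit there.

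## III. Stable Exact Solutions via Randomization

### A. Limits of Deterministic Postprocessing

**Proposition 3.1:**

1. For every continuous rule, there is an instance at which $\lambda_{\max}(\mathsf EY)\le1/(N-1)$.
2. For every deterministic rank-one rule and every $\varepsilon>0$, there are two instances within distance $\varepsilon$ whose outputs $vv^H$ and $v'v'^H$ satisfy $|v^Hv'|^2\le1/(N-1)$.

*Proof:* Given in Appendix A. ■

By part 1, a continuous deterministic rule returns rank at least $N-1$ on some instance. This holds even for $d=1$, where a rank-one solution always exists.

### B. A Randomized Algorithm With Optimal Sensitivity

Put $r=\lceil d/\beta\rceil$. Then $r=1$ for the QCQPs with two real or three complex constraints treated in [1].

---

**Algorithm 1** Gaussian projection procedure for (2)

**Input:** An instance $\mathbf A$; a seed $G\in\mathbb F^{N\times r}$ with i.i.d. standard Gaussian entries;

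**Output:** A solution of (2) of rank at most $r$;

1: minimize the convex function $\operatorname{tr}\big(G^H(I+\sum_i\lambda_iA_i)^{-1}G\big)$ over $\lambda\in\mathbb R^d$ with $I+\sum_i\lambda_iA_i\succ0$;

2: set $V=(I+\sum_i\lambda_iA_i)^{-1}G$ and $\hat V=V/\|V\|$;

3: output $Y=\hat V\hat V^H$.

---

**Proposition 3.2:** For each instance, almost surely, step 1 has a unique minimizer, and $V$ is the matrix nearest to $G$ with $\operatorname{tr}(V^HA_iV)=0$ for all $i$. There is a constant $C_d$, depending only on $d$, such that $\mathsf E\|V-G\|^2\le C_d$ and
$$
\mathsf E\|\hat V(\mathbf A)-\hat V(\mathbf A')\|\le\frac{C_d}{\sqrt N}\,\|\mathbf A-\mathbf A'\|.\tag{3}
$$
In particular, Algorithm 1 is $2C_dN^{-1/2}$-stable.

*Proof:* Given in Appendix B. ■

No eigenvalue gap is assumed. For a fixed seed the output can still jump, and (3) includes the contribution of the jumps. The next result shows that the order in $N$ cannot be improved.

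**Proposition 3.3:** Suppose that an $L$-stable rule has output rank at most $r\le N/2$ and at most $\nu$ outcomes per instance, where $\nu=\infty$ is allowed. Then
$$
L\ge\sqrt{\frac{N-1}{\pi r\min\{\nu,N^2\}}}\ge\frac1{\sqrt{2\pi rN}}.
$$

*Proof:* Given in Appendix C. ■

### C. The Amount of Randomness

By Proposition 3.3, a rank-one rule with optimal sensitivity needs $\Omega(N^2)$ outcomes. Continuity alone needs fewer.

**Proposition 3.4:** Let $d\le\beta$. Every continuous rank-one rule has an instance at which each outcome has probability at most $1/(N-1)$. Conversely, there is a continuous rank-one rule with at most $2N-1$ outcomes per instance if $d=1$, and at most $438N$ if $d=2$.

*Proof:* Given in Appendix D. ■

The least worst-case output entropy of a continuous rank-one rule is therefore $\log_2N+O(1)$ bits.

### D. An Extension to the Barvinok–Pataki Rank

For large $d$, purification reaches a smaller rank than Algorithm 1. That rank can also be reached stably.

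**Proposition 3.5:** For every $d$ there is a constant $C'_d$ such that, for every $N$, some $C'_d$-stable rule has output rank $r$ satisfying
$$
r+\beta r(r-1)/2\le d+1.\tag{4}
$$

*Proof:* Given in Appendix E. ■

## IV. Application to Double-Sided QCQP

Suppose that (1) has $m\le\beta+1$ constraints, one of which bounds $\|x\|^2$. The robust receive beamforming problem [1, eq. (7)] is an example. Rescale so that $\operatorname{tr}X^\star=1$, and take $P=I$.

**Corollary 4.1:** Consider two such problems of the same size, with factors $T,T'$ and instances $\mathbf A,\mathbf A'$ having the same $N$ and the same $d\ge1$. Let $v,v'$ be the unit vectors given by Algorithm 1 with a common seed. Then $x=Tv/\|Tv\|$ and $x'=T'v'/\|T'v'\|$ are almost surely globally optimal, and
$$
\mathsf E\|x-x'\|\le\frac{2}{s_{\min}(T)}\left(\|T-T'\|_{\rm op}+\frac{C_d\|T\|_{\rm op}}{\sqrt N}\|\mathbf A-\mathbf A'\|\right),
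$$
where $s_{\min}$ is the smallest singular value.

*Proof:* Optimality was shown in Section II.A. The bound follows from (3) and $\|x-x'\|\le2\|Tv-T'v'\|/\|Tv\|$. ■

An adaptive system can thus draw its seed once and reuse it. Along any sequence of instances chosen independently of the seed, the expected total movement of $v$ is $O(N^{-1/2})$ times that of the data.

## V. Conclusion

Exact rank reduction below $N-1$ can be made stable with randomization and cannot be made continuous without it. In the rank-one cases considered here, the optimal sensitivity is $\Theta(N^{-1/2})$ and continuity needs $\Theta(N)$ outcomes. We have assumed exact arithmetic and have not optimized the dependence on $d$. Whether the order $N^{-1/2}$ is attainable at the rank (4) for every $d$ remains open.

## Appendix

We use standard facts about semialgebraic sets [19]: the rules for counting dimensions, the invariance of dimension under closure, and the uniformly bounded number of monotonicity intervals in a semialgebraic family of univariate functions. We also use the fact that a Gaussian polynomial of bounded degree has $L^p$ norm at most $C_p$ times its $L^2$ norm.

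### A. Proof of Proposition 3.1

Let $\bar Y$ be any continuous map from instances to positive semidefinite matrices of trace one. We claim that at some instance
$$
\lambda_{\max}(\bar Y)\le\max\Big\{\frac1{N-1},\ \frac1N+|A_1\bullet\bar Y|\Big\}.\tag{5}
$$
Put $Z=\bar Y-I/N$ and $Z_0=e_1e_1^T-I/N$. If $Z=-\tau A_1$ with $\tau\ge0$, then $\tau=|A_1\bullet\bar Y|$ and (5) holds. If $Z=-\tau Z_0$ with $\tau\ge0$, then the largest eigenvalue of $\bar Y$ has multiplicity at least $N-1$, and (5) holds again.

Suppose that neither case ever occurs. Then the segments from $A_1$ to $Z$ and from $Z$ to $Z_0$ avoid zero. Normalizing them shows that the map $\mathbf A\mapsto A_1$, from the Stiefel manifold of instances to the unit sphere of traceless matrices, is homotopic to a constant.

This map is a fiber bundle. Lifting the homotopy deforms the identity of the Stiefel manifold to a map into a single fiber. But a self-map of a closed manifold that is homotopic to the identity is onto, by degree modulo two. This contradiction proves (5).

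Part 1 follows by taking $\bar Y=\mathsf EY$.

For part 2, assume $\varepsilon\le N^{-2}$. Cover the instances by finitely many balls of radius $\varepsilon/2$, with a subordinate partition of unity $\phi_j$. Let $v_jv_j^H$ be the output at the $j$th center, and put $\bar Y=\sum_j\phi_jv_jv_j^H$. Then $|A_1\bullet\bar Y|\le\varepsilon/2$, so (5) gives an instance with $\lambda_{\max}(\bar Y)\le1/(N-1)$. At that instance, fix $j$ with $\phi_j>0$. Since $\sum_k\phi_k|v_j^Hv_k|^2\le1/(N-1)$, some $k$ with $\phi_k>0$ gives the required pair. ■

### B. Proof of Proposition 3.2

Identify $\mathbb F^{N\times r}$ with $\mathbb R^n$, where $n=\beta rN$, and a Hermitian matrix $A$ with the symmetric operator $V\mapsto AV/\sqrt{\beta r}$. This preserves inner products and zero traces. Every eigenvalue now has multiplicity at least $\beta r\ge d$. After rescaling, the seed is a standard Gaussian vector $g\in\mathbb R^n$ with density $\gamma$. Constants $C$ depend only on $d$ and on any displayed subscripts.

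Let $\varepsilon=\|\mathbf A'-\mathbf A\|>0$, $E_i=(A_i'-A_i)/\varepsilon$, and $e(y)=(y^TE_iy)_{i\le d}$. Define
$$
\Xi(g)=1+|e(g)|^2+\sum_i\big[(g^TA_ig)^2+\|A_ig\|^2+\|E_ig\|^2\big].
$$
The matrices involved are traceless with norm at most one, so all moments of $\Xi$ are bounded independently of $n$.

In Steps 1–3, fix $t\in[0,1/2]$ and write
$$
A_i^t=A_i+tE_i,\qquad q(y)=(y^TA_i^ty)_{i\le d},\qquad\Lambda=\sum_i\lambda_iA_i^t,\qquad R=(I+\Lambda)^{-1}.
$$
Then $|\lambda|/2\le\|\Lambda\|\le2|\lambda|$. On the closure of $\Omega=\{\lambda:I+\Lambda\succ0\}$, the zero trace gives $\|\Lambda\|_1\le2n$, and hence $|\lambda|\le4n$.

*Step 1: Exactness.* Call $(x,\lambda)$ a *critical pair* for $g$ if $\lambda\in\bar\Omega$, $(I+\Lambda)x=g$ and $q(x)=0$. Such a pair satisfies $x^T(g-x)=0$, so $\|x\|\le\|g\|$. Expanding gives, for all $y$,
$$
\|y-g\|^2+\lambda^Tq(y)=\|x-g\|^2+(y-x)^T(I+\Lambda)(y-x).\tag{6}
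$$
Thus $x$ is a point of $\{q=0\}$ nearest to $g$, and it is the only one if $\lambda\in\Omega$. Let $F(g)$ be the squared distance from $g$ to $\{q=0\}$.

Define two semialgebraic sets:
$$
\mathcal H=\bigcup_{\lambda\in\partial\Omega}\operatorname{Range}(I+\Lambda),
$$
$$
\mathcal S=\{x+\Lambda x:\ \lambda\in\mathbb R^d,\ A_1^tx,\dots,A_d^tx\text{ linearly dependent}\}.
$$
The multiplicity condition gives $\dim\mathcal H\le(d-1)+(n-d)=n-1$. Every nonzero $\Lambda$ has eigenvalues of both signs, and hence rank at least $2d$. The vectors $x$ in the definition of $\mathcal S$ therefore form a set of dimension at most $(d-1)+(n-2d)$. For each of them, $\Lambda x$ ranges over a space of dimension at most $d-1$. Hence $\dim\mathcal S\le n-2$.

For $g\notin\mathcal H$, the function $g^TRg$ tends to infinity at $\partial\Omega$. To see this, use $(u^Tg)^2\le(g^TRg)\,u^T(I+\Lambda)u$, with $u$ a null vector at the limit point such that $u^Tg\ne0$. The function therefore has a minimizer in $\Omega$. Its gradient is $-q(Rg)$, so each minimizer gives a critical pair $(Rg,\lambda)$. By taking limits, every $g$ has a critical pair.

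If $(x,\lambda)$ and $(x',\lambda')$ are critical pairs for $g$, then (6) gives $(I+\Lambda)x'=g$, so $(\Lambda-\Lambda')x'=0$. Thus $\lambda=\lambda(g)$ is unique outside $\mathcal S$. By compactness, it is continuous there.

On the open set $\mathcal O=\mathbb R^n\setminus\overline{\mathcal H\cup\mathcal S}$, which has full measure, the critical pair is unique. This proves the first assertion.

On $\mathcal O$, the matrix $B=[A_1^tx,\dots,A_d^tx]$ has independent columns. The implicit function theorem shows that the pair is smooth, with $d\lambda=U^Tdg$ and $dx=J\,dg$, where
$$
U=RB(B^TRB)^{-1},\qquad J=R-RB(B^TRB)^{-1}B^TR\succeq0.
$$
Put $W=\Xi+|\lambda|^2$. Taking $y=g$ in (6) gives $F\le\lambda^Tq(g)$. Writing $x=g+(x-g)$, we obtain
$$
F+\|B\|_{\rm op}^2+|e(x)|+\Big\|\sum_i\lambda_iE_ix\Big\|\le CW,\qquad\|\nabla W\|\le CW(1+\|U\|_{\rm op}).\tag{7}
$$

*Step 2: The derivative of $\lambda$.* We show that, for every $a\ge0$,
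$$
\mathsf E\big[W^a(1+\|U\|_{\rm op})\big]\le C_a.\tag{8}
$$
Since $B^TU=I$, every singular value of $U$ is at least $1/\|B\|_{\rm op}$. With $\Delta=\det(U^TU)^{1/2}$, it follows that $1+\|U\|_{\rm op}\le CW^{d/2}\Delta$. It suffices to bound $\mathsf E[W^a\Delta]$ for every $a$.

Let $\Gamma$ be an $n\times(d+1)$ standard Gaussian matrix, and consider the map $\omega\mapsto\lambda(\Gamma\omega)$ on the part of the unit sphere $S^d$ where $\Gamma\omega\in\mathcal O$. For fixed $\omega$, the vector $\Gamma\omega$ is standard Gaussian and independent of the restriction of $\Gamma$ to $\omega^\perp$. The absolute Jacobian of the map therefore has conditional mean $c_d\Delta(\Gamma\omega)$, with $c_d>0$. The area formula gives
$$
\mathsf E[W^a\Delta]=C\int_\Omega\mathsf E\sum_{\omega}W(\Gamma\omega)^a\,d\lambda,\tag{9}
$$
where the sum is over the regular preimages of $\lambda$.

Each such preimage is an isolated real solution of the quadratic equations $\|\omega\|^2=1$ and $q(R\Gamma\omega)=0$. A set defined by quadratic equations in $\mathbb R^{d+1}$ has at most $2\cdot3^d$ connected components [20], which bounds the number of terms.

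Each term is at most $(|\lambda|^2+\max_\omega\Xi(\Gamma\omega))^a$. The maximum has bounded moments, because $\Xi(\Gamma\omega)$ is built from $4d$ quadratic forms in $\omega$ whose coefficients have bounded moments.

It remains to show that the sum is usually empty when $|\lambda|$ is large. If it is not empty, then $\lambda$ minimizes the convex function $g^TRg$ for some $g=\Gamma\omega$. The value at $\lambda/2$ is then at most the value at $0$. Hence $\Gamma^TK\Gamma$ is not positive definite, where $K=(I+\Lambda/2)^{-1}-I$.

The eigenvalues $\ell_j$ of $\Lambda/2$ exceed $-1/2$ and sum to zero. With $\rho=\|\Lambda\|/2\ge|\lambda|/4$, we get
$$
\mu:=\operatorname{tr}K=\sum_j\frac{\ell_j^2}{1+\ell_j}\ge\frac{\rho^2}{1+\rho},\qquad\|K\|^2=\sum_j\frac{\ell_j^2}{(1+\ell_j)^2}\le2\mu.
$$
Thus $\Gamma^TK\Gamma$ has mean $\mu I$, and its entries deviate from their means by at most $C_p\sqrt\mu$ in $L^p$. The sum in (9) is therefore nonempty with probability at most $C_p(1+|\lambda|)^{-p/2}$, for every $p$. The Cauchy–Schwarz inequality, with $p$ large, bounds (9) by a constant.

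This proves (8). In particular $\mathsf EF\le C$, which is the bound on $\mathsf E\|V-G\|^2$.

*Step 3: The derivative of $x$, including jumps.* Almost everywhere, $x(g)$ is the gradient of the convex function
$$
\tfrac12(\|g\|^2-F(g))=\max_{q(y)=0}\big(g^Ty-\tfrac12\|y\|^2\big).
$$
Its distributional derivative is therefore a positive semidefinite matrix-valued measure $Dx=J\,dg+D^sx$ [21, Sec. 6.3]. Let $\sigma=\operatorname{tr}D^sx\ge0$ be the trace of the singular part.

The function $\lambda$ is bounded and semialgebraic, and it is continuous outside a closed set of codimension at least two. It is thus locally absolutely continuous on almost every line parallel to an axis. By (8), it belongs to $W^{1,1}_{\rm loc}$. The measure $Dx$ gives no mass to the exceptional set [22, Lemma 3.76].

We may now apply the chain rule for smooth functions of a locally bounded map of locally bounded variation [22, Th. 3.96]. For functions of $(g,\lambda,x)$ that are at most quadratic in $x$, it has the usual form, with $x$ replaced at a jump by the average of its two one-sided limits. The bounds involving $x$ in (7) pass to these limits, since $W$ is continuous outside $\bar{\mathcal S}$.

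Integrate the divergence of $\gamma W^2(x-g)$. Cutoffs at infinity can be removed because $W$ and $x$ grow polynomially, $Dx\succeq0$, and (8) holds. This gives
$$
\mathsf E[W^2\operatorname{tr}(J-I)]+\int\gamma W^2d\sigma=\mathsf E[W^2g^T(x-g)]-2\,\mathsf E[W\nabla W^T(x-g)]\le C.\tag{10}
$$
The last inequality uses $g^T(x-g)=-F\le0$, (7) and (8).

The matrix $M=J-I+\Lambda$ has the same trace as $J-I$. It differs from $R-I+\Lambda=\Lambda^2R\succeq0$ by a matrix of rank $d$, so it has at most $d$ negative eigenvalues. Each is at least $-1-\|\Lambda\|_{\rm op}$, because $J\succeq0$. Consequently,
$$
\|J\|_{\rm op}\le\operatorname{tr}(J-I)+(d+1)(1+\|\Lambda\|_{\rm op}).
$$
Together with (8) and (10), this yields
$$
\mathsf E[W^2\|J\|_{\rm op}]+\int\gamma W^2d\sigma\le C.\tag{11}
$$

Put $\psi_t(g)=\lambda(g)^Te(x(g))$. The chain rule and (7) give
$$
|D\psi_t|\le CW(\|U\|_{\rm op}+\|J\|_{\rm op})\,dg+CW\,d\sigma.
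$$
Since $\Xi\le W$, inequalities (8) and (11) imply
$$
\int\gamma\,\Xi\,d|D\psi_t|\le C.\tag{12}
$$

*Step 4: Varying the instance.* Suppose first that $\varepsilon\le1/2$. For fixed $g$, let $(x_t,\lambda_t)$ be a critical pair and $F_t$ the squared distance at parameter $t$. Apply (6) at $t$ with $y=x_s$, and at $s$ with $y=x_t$. This gives
$$
(t-s)\lambda_s^Te(x_t)\le F_t-F_s\le(t-s)\lambda_t^Te(x_s).
$$
Hence $F_t(g)$ is Lipschitz in $t$. Wherever the critical pair is unique, it is continuous in $t$ by compactness, and $\partial_tF_t=\psi_t$. By Fubini's theorem, $F_\varepsilon-F_0=\int_0^\varepsilon\psi_t\,dt$ for almost every $g$.

Now $x_\varepsilon-x_0=-\frac12\nabla(F_\varepsilon-F_0)$. For every smooth compactly supported vector field $\zeta$ with $\|\zeta\|\le1$, integration by parts and (12) give
$$
\mathsf E[\Xi\,\zeta^T(x_\varepsilon-x_0)]=\frac12\int_0^\varepsilon\!\!\int\psi_t\operatorname{div}(\gamma\,\Xi\,\zeta)\,dg\,dt\le C\varepsilon.
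$$
Taking the supremum over $\zeta$, we obtain
$$
\mathsf E[\Xi\,\|x_\varepsilon-x_0\|]\le C\varepsilon.\tag{13}
$$
For $\varepsilon>1/2$, (13) follows from the Cauchy–Schwarz inequality and the bound $\mathsf EF\le C$ at each of the two instances.

*Step 5: Normalization.* At $t=0$, the Cauchy–Schwarz inequality gives
$$
\|x_0\|^2=g^TRg\ge\frac{\|g\|^4}{\|g\|^2+\lambda^Tq(g)}.
$$
Since $|\lambda|\le4n$, we have $1/\|x_0\|\le C\,\Xi/\sqrt n$ on the event $\|g\|^2\ge n/4$. On this event,
$$
\Big\|\frac{x_\varepsilon}{\|x_\varepsilon\|}-\frac{x_0}{\|x_0\|}\Big\|\le\frac{2\|x_\varepsilon-x_0\|}{\|x_0\|}\le\frac{C}{\sqrt n}\,\Xi\,\|x_\varepsilon-x_0\|.
$$
The left side depends only on $g/\|g\|$. It is therefore independent of the event, which has probability at least $1/2$. Thus (13) implies (3). Finally, $\|Y-Y'\|_1\le2\|\hat V-\hat V'\|$. ■

### C. Proof of Proposition 3.3

Choose an instance in which $A_1$ is proportional to a diagonal matrix with $\lfloor N/2\rfloor$ entries $1$, as many entries $-1$, and possibly one zero. Then $\|A_1\|_{\rm op}\le(N-1)^{-1/2}$.

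The matrices $Y-I/N$, over all outcomes at this instance, span a space of dimension $k\le\min\{\nu,N^2\}$ that is orthogonal to every $A_i$. For a unit matrix $E$ in this space, replace $A_1$ by $A_1'=A_1\cos\varepsilon+E\sin\varepsilon$. The result is an instance within distance $\varepsilon$, and its output $Y'$ satisfies $A_1'\bullet(Y-Y')=(E\bullet Y)\sin\varepsilon$. Taking absolute values and expectations, and letting $\varepsilon\to0$, gives
$$
\mathsf E|E\bullet Y|\le L\|A_1\|_{\rm op}.
$$
The average of $|E\bullet Y|$ over unit $E$ is at least $\sqrt{2/(\pi k)}\,\|Y-I/N\|$. Since $\|Y-I/N\|^2\ge1/r-1/N\ge1/(2r)$, the result follows. ■

### D. Proof of Proposition 3.4

An outcome $vv^H$ of probability $p$ gives $\mathsf EY\succeq p\,vv^H$. The lower bound therefore follows from Proposition 3.1.

For the upper bounds, let $M$ be a Hermitian matrix that depends continuously on the instance and has $M_+\ne0$. Choose $w=M_+e_j$ with probability $\|M_+e_j\|^2/\|M_+\|^2$. Then $w^HMw>0$. Call this a *positive sample* of $M$.

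We draw $k$ such samples from one uniform random number, using their inverse distribution functions. The probabilities of the index tuples are then continuous, and at most $k(N-1)+1$ of them are nonzero.

*The case $d=1$.* Take positive samples $y$ of $A_1$ and $z$ of $-A_1$. Since $y^Hz=y^HA_1z=0$, the vector
$$
v=\frac{y}{\sqrt{y^HA_1y}}+\frac{z}{\sqrt{-z^HA_1z}}
$$
is nonzero and satisfies $v^HA_1v=0$. It is continuous wherever its probability is positive. Normalizing gives a continuous rule with at most $2N-1$ outcomes.

*The case $d=2$.* We first find six vectors such that every nontrivial combination of $A_1,A_2$ is positive on one of them. We use the bound $\lambda_{\max}(M)\ge\|M\|/(2N)$ for traceless $M$.

Put $\eta=1/(16N)$. For $s=\pm1$ and a small $\kappa>0$, let $\mu$ minimize the strictly convex function $\operatorname{tr}(sA_2+\mu A_1)_+^3+\kappa\mu^2$. The minimizer is continuous in the instance. Put $M=sA_2+\mu A_1$.

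The minimum is at most one, so $|\mu|\le2N$. Also $\operatorname{tr}M_+^3\ge(2N)^{-3}$, and stationarity gives $3\operatorname{tr}(A_1M_+^2)=-2\kappa\mu$. For $\kappa$ small enough in terms of $N$, both matrices $M_+(\pm A_1+\eta M)M_+$ therefore have positive trace. Multiplying their positive samples by $M_+$ gives vectors $w_\pm$ with
$$
w_\pm^HMw_\pm>0,\qquad w_\pm^H(\pm A_1+\eta M)w_\pm>0.
$$
Some nonnegative combination $(a,b)$ of the two value pairs $(w_\pm^HA_1w_\pm,\ w_\pm^HA_2w_\pm)$ then satisfies $|a|<\eta(sb+\mu a)$. After rescaling, it has the form $(a_s,s)$ with $|a_s|\le2\eta$.

To these four vectors, add normalized positive samples of $\pm A_1-I/(4N)$. Their value pairs satisfy $\pm a>1/(4N)$ and $|b|\le1$. A nonzero functional $\theta_1a+\theta_2b$ is positive at one of the points $(a_s,s)$ if $|\theta_2|>2\eta|\theta_1|$. Otherwise it is positive at one of the last two value pairs. The six vectors thus have the required property.

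Let $S$ be the matrix with these six columns. It has at most $6N-5$ possible values. The pair $(S^HA_1S,S^HA_2S)$ lies in the open set $\mathcal P\subset\mathbb R^{72}$ of pairs $(M_1,M_2)$ whose nontrivial combinations are all indefinite.

By separation, each pair in $\mathcal P$ is orthogonal to a positive definite matrix. It is therefore congruent to a linearly independent traceless pair. Step 1 of Appendix B gives a common zero $z$ at which $M_1z,M_2z$ are independent over $\mathbb R$. By the implicit function theorem, such a zero can be chosen continuously near each pair.

These neighborhoods have a locally finite refinement of multiplicity at most $73$. A partition of unity then gives a continuous random choice of $z$ on $\mathcal P$ with at most $73$ outcomes. Since $S^HA_1Sz\ne0$, we may output $v=Sz/\|Sz\|$. The total number of outcomes is at most $73(6N-5)\le438N$. ■

### E. Proof of Proposition 3.5

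*Step 1: Matrices of fixed order $k$.* For a tuple $\mathbf M$ of $d$ Hermitian matrices, define its margin as $\min_{|\theta|=1}\lambda_{\max}(\sum_i\theta_iM_i)$. If the margin is at least $m_0>0$, the minimax theorem gives
$$
f(\mathbf M,H):=\max\{H\bullet Z:\ Z\succeq0,\ \operatorname{tr}Z=1,\ M_i\bullet Z=0\}=\min_\lambda\lambda_{\max}\Big(H+\sum_i\lambda_iM_i\Big).
$$
Every minimizer satisfies $|\lambda|\le2\|H\|_{\rm op}/m_0$.

Draw $H$ uniformly from a unit cube in the space of Hermitian matrices. Almost surely, the maximizer $Z=\nabla_Hf$ is unique. It is then an extreme point, so its rank satisfies (4) by [3], [4].

If $\mathbf M$ and $\mathbf M'$ both have margin at least $m_0$, the bound on $\lambda$ shows that $h=f(\mathbf M,\cdot)-f(\mathbf M',\cdot)$ satisfies $|h|\le C_k\|\mathbf M-\mathbf M'\|/m_0$ on the cube. On each segment parallel to an axis, $h$ is continuous and belongs to a fixed semialgebraic family. Its variation there is thus at most $C_{k,d}\sup|h|$. Integrating over the segments gives
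$$
\mathsf E\|Z-Z'\|_1=\mathsf E\|\nabla h\|_1\le C_{k,d}\|\mathbf M-\mathbf M'\|/m_0.\tag{14}
$$
Instances have margin at least $1/(2N)$. This settles the case where $N$ is bounded in terms of $d$.

*Step 2: Large $N$.* We compress by sampling, as in random convex hull constructions [18]. From here on, constants depend only on $d$.

For a standard Gaussian $g\in\mathbb F^N$, put $q=(g^HA_ig)_i$. For every unit $\theta$, the variable $\theta^Tq$ has mean zero, variance $2/\beta$ and bounded fourth moment. The Paley–Zygmund and Markov inequalities give positive constants $c,c',C_0$ with
$$
\mathsf{Prob}\{\theta^Tq\ge3c,\ |q|\le C_0\}\ge c'.
$$
Take a $(c/C_0)$-net of directions $\theta$. A union bound shows that, for $k=k(d)$ large and an $N\times k$ Gaussian matrix $G$, the tuple $M_i=G^HA_iG$ has margin at least $2c$ with probability at least $3/4$. For $N$ large in terms of $k$, the condition number of $G$ is at most $4$ with probability at least $3/4$.

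Draw independent trials $(G,\tau)$, with $\tau$ uniform on $[c,2c]$. Accept the first trial in which $G$ has condition number at most $4$ and the margin is at least $\tau$. Compute $Z$ by Step 1, and output $Y=GZG^H/\operatorname{tr}(GZG^H)$. This matrix satisfies (2) and (4).

Each trial is accepted with probability at least $1/2$. For two instances at distance $\varepsilon$, the zero traces give $\mathsf E\|\mathbf M-\mathbf M'\|\le C\varepsilon$. The margin is $1$-Lipschitz, so the two decisions in a given trial differ with probability at most $C\varepsilon$. Summing a geometric series, the accepted trials differ with probability at most $C\varepsilon$. In that case we use $\|Y-Y'\|_1\le2$.

If the accepted trials agree, then $\|Y-Y'\|_1\le32\|Z-Z'\|_1$. By (14) and the same geometric series, this case also contributes at most $C\varepsilon$. ■
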